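# A Critical Noise Level for Benign Overfitting in Adversarially Trained Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversarially trained linear classifier can fit noisy labels exactly and still have near-optimal adversarial risk. The existing guarantee of this kind, however, covers only perturbations that standard training also withstands. We ask whether overfitting can be benign when adversarial training is actually needed, and answer the question for Gaussian mixtures under $\ell_p$ perturbations. For $p<2$ it can, at every noise rate $\eta<1/2$. For $p=2$ it cannot. For every $p\in(2,\infty]$ there is a critical noise rate

$$\eta_c=\frac{2-\sqrt3}{4}\approx 6.7\%.$$

Below $\eta_c$, the adversarially trained interpolator can be robust at a polynomially larger radius than the standard one. Above $\eta_c$, whatever the mean, dimension and radius, it is robust at its training radius only if standard training is robust at a constant fraction of that radius. For $p>2$ and a robust signal, we also find the exact phase diagram and the limiting learning curve. In one phase, training attains the optimal adversarial error exponent and then drives the adversarial risk to one, while the standard error exponent stays optimal.

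## 1 Introduction

Over-parameterized models often generalize well after fitting mislabeled data, a phenomenon called benign overfitting (Bartlett et al., 2020; Chatterji and Long, 2021). Adversarial training (Madry et al., 2018) appears to behave differently. In experiments, its robust test error first falls and then rises as the training set is fitted (Rice et al., 2020). This is called robust overfitting.

Chen, Cao and Gu (2021) showed that adversarial training can nevertheless overfit benignly. They studied linear classifiers on a noisy mixture with means $\pm\mu$ under $\ell_p$ perturbations. Their argument bounds the alignment $\mu^\top\theta/\|\theta\|_2$ from below and subtracts the worst possible effect of an attack. The alignment bound is strongest when the training radius is zero, so the same argument certifies standard training against the same attack. This leaves open the case for which adversarial training was designed:

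> Can adversarial training overfit benignly at a radius where standard training is far from robust?

The answer depends on the norm and, through a sharp threshold, on the noise rate. Our contributions are as follows.

- **A critical noise level.** For $p>2$ the answer is yes if $\eta<(2-\sqrt3)/4$ and no if $\eta>(2-\sqrt3)/4$. For $p<2$ it is always yes, and for $p=2$ it is no. The negative result restricts neither the mean, the dimension, the radius, nor the choice of flipped labels.
- **An exact phase diagram.** For $p>2$ and a robust signal, we determine the radii at which overfitting is benign. After rescaling, the diagram is the same for all $p>2$, and it is not monotone in the radius.
- **An exact learning curve.** We compute the limit of the gradient-flow trajectory, including the times at which robustness is lost and the noisy labels are fitted. Benign and robust overfitting thus appear as two phases of one model. The curve also holds for sub-Gaussian mixtures.

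**Notation.** The exponent $q$ satisfies $1/p+1/q=1$, and $\mathcal B^p_\epsilon(x)$ is the $\ell_p$ ball of radius $\epsilon$ around $x$. We write $\Phi$ for the standard normal distribution function, $g$ for a standard Gaussian vector in $\mathbb R^d$, and $t_+=\max\{t,0\}$. For $v\in\mathbb R^n$ let $|v|_n=\|v\|_2/\sqrt n$. Positive constants $c,C$ may depend on $p$ and $\eta$. Throughout,

$$\rho=1-2\eta,\quad \kappa=2\sqrt{\eta(1-\eta)},\quad \Lambda=\sqrt{d/n},\quad D=d^{1/2-1/p},\quad \hat\mu=\mu/\|\mu\|_2 .$$

Note that $\rho^2+\kappa^2=1$, and that $\eta>\eta_c$ is equivalent to $2\kappa>1$.

## 2 Related Work

**Adversarial Training.** Javanmard and Soltanolkotabi (2020) and Taheri et al. (2020) derived exact asymptotics for linear adversarial training with $d/n$ fixed. Zou et al. (2021) gave guarantees for early-stopped training on noisy data. Sabelli (2026) obtained exact dynamics for streaming SGD under $\ell_2$ attacks. Li et al. (2020) showed that adversarial gradient descent converges in direction to the robust maximum margin classifier.

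**Robust Overfitting.** Donhauser et al. (2021) showed that regularization can improve on the robust interpolator, using noiseless data with $d/n$ fixed. Li and Li (2023) proved robust memorization for a convolutional network attacked along the signal direction. Sanyal et al. (2021), Paleka and Sanyal (2022), Hao and Zhang (2024), and Peng and Yang (2026) proved lower bounds on the adversarial risk of predictors that interpolate noise. To our knowledge, none of these works identifies a critical noise rate for adversarial training.

**Benign Overfitting.** Standard training on mixtures was analyzed by Chatterji and Long (2021), Wang and Thrampoulidis (2020), and Cao et al. (2021). After Chen et al. (2021), sufficient conditions for benign adversarial training were given for two-layer networks under $\ell_2$ attacks (Wang et al., 2024) and for vision transformers (Zhang et al., 2026). Our proofs use the nearly Euclidean shape of Gaussian images of convex sets (Gordon, 1985). Related geometry underlies the analyses of minimum-norm regression by Koehler et al. (2021) and Barzilai and Shamir (2026).

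## 3 Problem Setting and Preliminaries

The inputs are $x_i=\tilde y_i\mu+\xi_i$ for $i\le n$, where $\mu\ne0$, the clean labels $\tilde y_i$ are uniform on $\{\pm1\}$, and $\xi_i\sim N(0,I_d)$, all independent. The observed label $y_i$ equals $\tilde y_i$ on a set $\mathcal C$ and $-\tilde y_i$ on its complement $\mathcal N$. The set $\mathcal N$ may depend arbitrarily on the sample. Put $\eta_n=|\mathcal N|/n$ and $\rho_n=1-2\eta_n$.

For a radius $\epsilon>0$, define the signal and the attack strength of a classifier $\theta$ by

$$m(\theta)=\mu^\top\theta,\qquad A(\theta)=\epsilon\|\theta\|_q .$$

Adversarial training starts at zero and minimizes

$$L(\theta)=\sum_{i=1}^n\max_{x'\in\mathcal B^p_\epsilon(x_i)}e^{-y_i\theta^\top x'}=\sum_{i=1}^n e^{-y_i\theta^\top x_i+A(\theta)} .$$

The robust margin and its optimal value are

$$\Gamma(\theta)=\min_i y_i\theta^\top x_i-A(\theta),\qquad \gamma=\max_{\|\theta\|_2\le1}\Gamma(\theta).$$

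If $\gamma>0$, the maximizer $w$ is a unique unit vector, and it fits every perturbed training example. Gradient flow and gradient descent both converge to $w$ in direction (Lemma C.2). We write $\gamma_0$ and $w_0$ for the same objects under standard training, that is, with $\epsilon=0$.

We measure the adversarial risk at radius $r\ge0$ against the clean label:

$$R_r(\theta)=\mathbb P\big[\exists x'\in\mathcal B^p_r(x):\tilde y\,\theta^\top x'\le0\big]=\Phi\Big(\frac{r\|\theta\|_q-m(\theta)}{\|\theta\|_2}\Big).$$

If test labels are flipped independently at rate $\eta$, the adversarial risk against them lies between $\eta+\rho R_r$ and $\eta+R_r$. It therefore tends to the noise level exactly when $R_r\to0$.

**Definition 3.1.** Adversarial training *overfits benignly* along a sequence of problems if $\mathbb P(\gamma>0)\to1$ and $R_\epsilon(w)\to0$ in probability.

## 4 Main Results

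The following assumption is always in force. Limits of random quantities are in probability.

**Assumption 4.1.** The parameters $p\in[1,\infty]$ and $\eta\in(0,1/2)$ are fixed. The tuple $(n,d,\mu,\epsilon)$ runs through a sequence with $n\to\infty$ and $\eta_n\to\eta$.

**Theorem 4.2 (Critical Noise Level).**

(a) Suppose that $p=2$, or that $p>2$ and $\eta>\eta_c$. There is $c=c(p,\eta)>0$ such that $R_{c\epsilon}(w_0)\to0$ along every sequence on which adversarial training overfits benignly.

(b) Suppose that $p<2$, or that $p>2$ and $\eta<\eta_c$. There is a sequence, with $d$ polynomial in $n$, on which adversarial training overfits benignly while $R_{\epsilon/\sqrt n}(w_0)\to1$.

To see where the threshold comes from, we next consider a regime that can be solved exactly. Define

$$\epsilon_0=\frac{(d\,\mathbb E|g_1|^p)^{1/p}}{\sqrt n}\quad(p<\infty),\qquad \epsilon_0=\sqrt{\frac2n\log\frac{d}{n\|\mu\|_2^2}}\quad(p=\infty).$$

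**Assumption 4.3.** We have $p>2$, $\|\mu\|_2\to\infty$, $n\|\mu\|_2^2=o(d)$, $\epsilon\|\mu\|_q=o(\|\mu\|_2^2)$, and $\epsilon/\epsilon_0\to\omega\in(0,\infty)$.

The two little-$o$ conditions are asymptotic forms of the conditions $d\ge Cn\|\mu\|_2^2$ and $\|\mu\|_2^2\ge C\epsilon\|\mu\|_q$ of Chen et al. (2021). The second says that the attack barely affects the classifier $\mu$. Let

$$\psi=\psi(\omega)=\frac{\sqrt{(\omega^2-1)_+}}{\kappa\,\omega^2},\qquad a_*=\rho-\kappa\sqrt{(\omega^2-1)_+}.$$

For $1<\omega<1/\kappa$ we have $0<a_*<\rho$.

**Theorem 4.4 (Phase Diagram).** Under Assumption 4.3, standard training fails: $R_{c\epsilon}(w_0)\to1$ for every fixed $c>0$. Adversarial training behaves as follows.

(a) If $\omega\le1$, then $\mathbb P(\gamma>0)\to1$ and $R_\epsilon(w)\to1$.

(b) If $1<\omega<1/\kappa$, then

$$\frac{\gamma}{\|\mu\|_2}\to a_*,\qquad \|w-\hat\mu\|_2\to0,\qquad \frac{A(w)}{m(w)}\to\frac1\psi. \tag{4.1}$$

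Hence $R_{c\epsilon}(w)=\Phi\big((c/\psi-1+o(1))\|\mu\|_2\big)$ for every fixed $c\ge0$.

(c) If $\omega\ge1/\kappa$, adversarial training does not overfit benignly.

**Remark 4.5.** Overfitting is therefore benign if $\psi(\omega)>1$ and is not benign if $\psi(\omega)<1$. The maximum of $\psi$ is $1/(2\kappa)$, attained at $\omega=\sqrt2$. It exceeds one exactly when $\eta<\eta_c$, and the benign window is then

$$\frac{1-\sqrt{1-4\kappa^2}}{2\kappa^2}<\omega^2<\frac{1+\sqrt{1-4\kappa^2}}{2\kappa^2}.$$

Throughout case (b), the standard risk is $R_0(w)=\exp(-(1/2+o(1))\|\mu\|_2^2)$, which has the Bayes exponent. The part of $w$ that memorizes the noise vanishes in $\ell_2$, but it dominates in $\ell_q$ and decides the adversarial risk.

We now turn to the trajectory. Let $\theta$ solve the gradient flow $\dot\theta\in-\partial L(\theta)$ with $\theta(0)=0$, and index it by the clock

$$\tau=\|\mu\|_2^2\int_0^tL(\theta(s))\,ds.$$

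Define a constant $M_*$ and an increasing, unbounded function $M(\tau)$ by

$$M_*=\operatorname{artanh}\rho-\operatorname{artanh}a_*,\qquad M'=\max\{\tanh(\operatorname{artanh}\rho-M),\,a_*\},\quad M(0)=0 .$$

**Theorem 4.6 (Learning Curve).** Let Assumption 4.3 hold with $1<\omega<1/\kappa$. For every $\tau_0>0$, uniformly over $\tau\ge\tau_0$,

$$\Big\|\frac{\theta}{\|\theta\|_2}-\hat\mu\Big\|_2\to0,\qquad \frac{A(\theta)}{m(\theta)}\to\frac1\psi\Big(1-\frac{M_*}{M(\tau)}\Big)_+ .$$

At a fixed $\tau>0$, the adversarial training error tends to $\eta$ if $M(\tau)<(1+1/a_*)M_*$, and to $0$ if $M(\tau)>(1+1/a_*)M_*$.

**Remark 4.7.** While $M\le M_*$, the adversarial risk is $\exp(-(1/2+o(1))\|\mu\|_2^2)$. No classifier has a better exponent, even without an attack. If $\psi<1$, the adversarial risk tends to one at all times after $M$ passes $M_*/(1-\psi)$. The standard risk keeps the Bayes exponent, so a clean validation set gives no warning of the collapse.

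**Remark 4.8.** The threshold $\eta_c$ concerns the usual protocol, in which one trains to convergence and tests at the training radius. Our results give two ways around it. One is early stopping. The other is to train at a larger radius than one tests at. In case (b), $w$ is robust up to radius $\psi\epsilon\sim\epsilon_0\sqrt{1-\omega^{-2}}/\kappa$, which increases with $\omega$.

**Theorem 4.9 (Sub-Gaussian Mixtures).** Let the coordinates of $\xi_i$ be i.i.d. from a fixed symmetric sub-Gaussian law of variance one, and let $\mathcal N$ be independent of the sample. Suppose that Assumption 4.3 holds with $1<\omega<1/\kappa$, and that $\log d=o(\min\{\sqrt n,\|\mu\|_2\})$. Then (4.1) and the conclusions of Theorem 4.6 hold. In particular, $R_\epsilon(w)\to0$ if $\psi>1$, and $R_\epsilon(w)\to1$ if $\psi<1$.

## 5 Proof Outline of the Main Results

We state the key lemmas in four steps and then derive the theorems from them. The lemmas are proved in Appendix B.

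Let $\Xi$ be the matrix with rows $y_i\xi_i^\top$, and let $\nu_i=y_i\tilde y_i$. Then $y_i\theta^\top x_i=\nu_im(\theta)+(\Xi\theta)_i$. Averaging over $i$ gives

$$\min_i y_i\theta^\top x_i\le\rho_nm(\theta)+|\Xi\theta|_n. \tag{5.1}$$

**Geometry of the noise matrix.** The function

$$h(t)=n^{-1/2}\,\mathbb E\max\{g^\top\theta:\|\theta\|_2\le1,\ A(\theta)\le t\}$$

is concave and nondecreasing, with $h(0)=0$. Write $\operatorname{err}(t)=C(1+t/n)$ for a large absolute constant $C$.

**Lemma 5.1.** With probability at least $1-Ce^{-n}$, the following hold for all labelings, all $\|\theta\|_2\le1$ and all $v\in\mathbb R^n$.

(a) $|\Xi\theta|_n\le h(A(\theta)+1)+\operatorname{err}(A(\theta))$.

(b) If $|v|_n\le|\Xi\theta|_n-\operatorname{err}(|m(\theta)|+A(\theta))$, then $v=\Xi\theta'$ for some $\theta'$ with $\|\theta'\|_2\le1$, $|m(\theta')-m(\theta)|\le1$ and $A(\theta')\le A(\theta)+1$.

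(c) If $k\ge0$ is an integer and $|v|_n\le h(k)-\operatorname{err}(k)$, then $v=\Xi u$ for some $u$ with $\|u\|_2\le1$, $|m(u)|\le1$ and $A(u)\le k$.

(d) $|\Xi\hat\mu|_n\le C$ and $|\Xi\theta|_n\le\Lambda+C$. If $|v|_n\le\Lambda-C$, then $v=\Xi u$ for some $u\perp\mu$ with $\|u\|_2\le1$.

We call this the *good event*. Unless a probability is mentioned, we argue deterministically along an arbitrary sequence of outcomes in the good event with $\eta_n\to\eta$. A limit proved for all such sequences holds in probability.

The next lemma shows that, for $p>2$, memorization is almost free in $\ell_2$ and has a fixed price in $A$.

**Lemma 5.2.** Let $p>2$, $b\to\infty$ and $1\le b/\epsilon=o(D)$. Then $h(kb)\sim kh(b)$ for each fixed $k>0$. If also $b/h(b)\to\omega'\in(0,\infty)$, then for every fixed $K\ge1$ the following hold uniformly.

(a) If $\|\theta\|_2\le K$, then $\omega'|\Xi\theta|_n\le A(\theta)+o(b+A(\theta))$.

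(b) If $|v|_n\le Kb$, then $v=\Xi u$ for some $u$ with $\|u\|_2=o(1)$, $m(u)=o(b)$ and $A(u)\le\omega'|v|_n+o(b)$.

Under Assumption 4.3, the hypotheses hold with $b=\|\mu\|_2$ and $\omega'=\omega$.

**The price of memorization.** The critical constant comes from the following lemma, which assumes nothing about $\mu$.

**Lemma 5.3.** Let $p>2$ and $\gamma>0$. Suppose that $b=m(w)$ satisfies $b\to\infty$, $A(w)\le b$ and $b=o(\epsilon D)$. Then $2\kappa\le1$. Moreover, $\gamma=O(b)$, and $b/h(b)\to\omega'\in(0,1/\kappa)$ along a subsequence.

The idea is that extra memorization costs no $\ell_2$ norm. The margin maximizer therefore keeps memorizing until the marginal gain equals the marginal cost in $A$. At that point $A(w)\ge(2\kappa-o(1))m(w)$.

**Comparison with standard training.** Let $m_0=\min\{\|\mu\|_2^2/\Lambda,\Lambda\}$. Bounds like the next one are familiar from the works on mixtures in Section 2. We prove the version we need.

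**Lemma 5.4.** We have $\gamma_0\ge\Lambda-C$. If $m_0\to\infty$, then eventually $\gamma_0\ge\Lambda+cm_0$ and $m(w_0)\ge cm_0$.

**Lemma 5.5.** Let $p>2$, $\Lambda\to\infty$, $\|\mu\|_2\le\Lambda$ and $\epsilon D\le\Lambda/2$. With probability tending to one, $m(w)\le C(\|\mu\|_2^2+\log\Lambda)/\Lambda$.

**Reduction to the plane.** For $v\in\mathbb R^2$, let $|v|^2=(1-\eta)v_1^2+\eta v_2^2$. Let $\langle v\rangle\in\mathbb R^n$ equal $v_1$ on $\mathcal C$ and $v_2$ on $\mathcal N$. Let $\bar v(\theta)\in\mathbb R^2$ consist of the averages of $\Xi\theta$ over $\mathcal C$ and $\mathcal N$. Then

$$|\langle v\rangle|_n=(1+o(1))|v|,\qquad |\bar v(\theta)|\le(1+o(1))|\Xi\theta|_n,$$

$$\Gamma(\theta)\le\Gamma_2(\theta):=\min\{m(\theta)+\bar v_1(\theta),\,-m(\theta)+\bar v_2(\theta)\}-A(\theta).$$

For $r>0$, let $T(r)=\max_{|v|\le r}\min\{1+v_1,-1+v_2\}$. This value solves $(1-\eta)(T-1)_+^2+\eta(T+1)_+^2=r^2$. Hence $T$ is continuously differentiable, and

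$$T(r)=\begin{cases}r/\sqrt\eta-1,& r\le2\sqrt\eta,\\ \rho+\sqrt{r^2-\kappa^2},& r\ge2\sqrt\eta.\end{cases} \tag{5.2}$$

Under Assumption 4.3, with $b=\|\mu\|_2$, Lemma 5.2 yields two properties. Both are uniform for each fixed $K$.

- **(P1)** If $\|\theta\|_2\le K$, then $\omega|\bar v(\theta)|\le A(\theta)+o(b+A(\theta))$.
- **(P2)** If $M\in\mathbb R$ and $v\in\mathbb R^2$ satisfy $|M|,|v|\le K$, there is $\theta$ with $\|\theta-M\hat\mu\|_2=o(1)$, $\|\Xi\theta-b\langle v\rangle\|_\infty=o(b)$ and $A(\theta)\le\omega b|v|+o(b)$.

For (P2), take $\theta=M\hat\mu+u$ with $\Xi u=b\langle v\rangle-M\Xi\hat\mu$, and use $A(\hat\mu)=o(b)$.

When $1<\omega<1/\kappa$, put

$$\lambda=\Big(\frac{1+a_*}2,\frac{1-a_*}2\Big),\qquad v^*=\frac1{\omega^2}\Big(\frac{\lambda_1}{1-\eta},\frac{\lambda_2}{\eta}\Big).$$

In the norm dual to $|\cdot|$, the vector $(\frac{1+a}2,\frac{1-a}2)$ has length $\sqrt{1+(\rho-a)^2/\kappa^2}$. At $a=a_*$ this equals $\omega$. Direct calculation gives

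$$\omega|v^*|=\lambda^\top v^*=1,\qquad v_1^*=1-(1-a_*)\psi,\qquad v_2^*=1+(1+a_*)\psi. \tag{5.3}$$

**Lemma 5.6.** Suppose that (P1) and (P2) hold with $1<\omega<1/\kappa$. Then $\gamma/b\to a_*$. Any unit vectors $\theta$ with $\Gamma_2(\theta)\ge\gamma-o(b)$ satisfy $\|\theta-\hat\mu\|_2\to0$ and $A(\theta)/b\to1/\psi$.

**Lemma 5.7.** For $1<\omega<1/\kappa$, let

$$Q(M,v)=\log\big[(1-\eta)e^{-M-v_1}+\eta e^{M-v_2}\big],\qquad f(M)=\min_v\{Q(M,v)+\omega|v|\}.$$

Then $f$ is finite and convex on $\mathbb R$. For $M\ge0$, the unique minimizer is $v(M)=(M-M_*)_+v^*/\psi$, and $-\max\{\tanh(\operatorname{artanh}\rho-M),a_*\}\in\partial f(M)$.

**Finalizing the proof.** We begin with the phase diagram.

*Proof of Theorem 4.4.* Let $b=\|\mu\|_2=o(\Lambda)$. Both entries of $\bar v(w_0)$ are at least $\gamma_0-b\ge(1-o(1))\Lambda$. By (P1),

$$A(w_0)\ge(\omega-o(1))\Lambda. \tag{5.4}$$

Since $m(w_0)\le b$, standard training fails at every radius $c\epsilon$.

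(a) By (P2) with $M=1$,

$$\liminf\gamma/b\ge\sup_r\{T(r)-\omega r\}.$$

The supremum is infinite if $\omega<1$ and equals $\rho$ if $\omega=1$. In particular $\gamma>0$.

It remains to show $A(w)/b\to\infty$. Otherwise, by (P1), the triple $(m(w),\bar v(w),A(w))/b$ has a finite limit point $(M,v,E)$ with $|M|\le1$ and $\omega|v|\le E$. This is impossible for $\omega<1$, because $\gamma\le\Gamma_2(w)$. For $\omega=1$ it gives

$$\rho\le\min\{M+v_1,-M+v_2\}-E\le\rho M+(1-\eta)v_1+\eta v_2-|v|\le\rho .$$

Equality forces $M=1$, $v_1=v_2$ and $1+v_1=-1+v_2$, a contradiction.

(b) Apply Lemma 5.6 to $\theta=w$.

(c) If overfitting were benign, there would be a sequence of good outcomes with $b'=m(w)\to\infty$ and $A(w)\le b'$. Since $b'\le b=o(\epsilon D)$, Lemma 5.3 gives a subsequence with $\gamma=O(b')$ and $b'/h(b')\to\omega'<1/\kappa$. If $b'/b$ had a positive limit point along it, Lemma 5.2 would give $\omega'=\omega\ge1/\kappa$. Thus $b'=o(b)$.

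Take $v=(1-\rho,1+\rho)$, so that $|v|=\kappa$. Lemma 5.2(b) at scale $b'$ provides $\theta=\rho(b'/b)\hat\mu+u$ with

$$\Xi\theta=b'\langle v\rangle,\quad \|\theta\|_2=o(1),\quad m(\theta)=(\rho+o(1))b',\quad A(\theta)\le(\omega'\kappa+o(1))b'.$$

Then $\Gamma(\theta)\ge(1-\omega'\kappa-o(1))b'$. This contradicts $\Gamma(\theta)\le\gamma\|\theta\|_2=o(b')$. ∎

*Proof of Theorem 4.2(a).* If $p=2$, then $A$ is constant on the unit sphere, so $w=w_0$ whenever $\gamma>0$.

Let $p>2$ and $2\kappa>1$. There is $\delta=\delta(p,\eta)\in(0,1)$ such that, on the good event,

$$n\ge1/\delta,\quad |\eta_n-\eta|\le\delta,\quad \gamma>0,\quad m(w)\ge\max\{A(w),1/\delta\}\quad\Longrightarrow\quad m(w)\ge\delta\epsilon D .$$

Indeed, counterexamples with $\delta\to0$ would form a sequence contradicting Lemma 5.3.

Benign overfitting implies $m(w)-A(w)\to\infty$. Hence $m(w)\ge\delta\epsilon D$ with probability tending to one. Every flipped example has $(\Xi w)_i\ge m(w)$, so $\sqrt{\eta_n}\,m(w)\le\Lambda+C$. It follows that $\Lambda\to\infty$ and $m(w)\le C\Lambda$.

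We claim that $m(w)\le Cm_0$ with probability tending to one. If $\|\mu\|_2\ge\delta\Lambda/2$, this follows from $m_0\ge\delta^2\Lambda/4$. Otherwise $\epsilon D\le\|\mu\|_2/\delta\le\Lambda/2$. The claim then follows from Lemma 5.5, since $(\log\Lambda)/\Lambda\to0$ and $m(w)\to\infty$.

Thus $m_0\to\infty$, and Lemma 5.4 gives $m(w_0)\ge cm_0\ge c'\epsilon D$ for some $c'=c'(p,\eta)>0$. As $\|w_0\|_q\le D$, we conclude that $R_{c'\epsilon/2}(w_0)\le\Phi(-m(w_0)/2)\to0$. ∎

*Proof of Theorem 4.2(b).* Take $d=n^k$ for an integer $k$ with $k\,|1/2-1/p|\ge8$. Then $\Lambda\ge n^{7.5}$.

For $p>2$, take $\mu=(\Lambda/n,0,\dots,0)$ and $\epsilon=\sqrt2\,\epsilon_0$. Assumption 4.3 holds with $\omega=\sqrt2<1/\kappa$ and $\psi=1/(2\kappa)>1$, so overfitting is benign. By (5.4), $A(w_0)\ge n\|\mu\|_2$ eventually. Therefore $R_{\epsilon/\sqrt n}(w_0)\to1$.

For $p<2$, take $\epsilon=\Lambda$ and $\mu=(\Lambda/n,\mu')$, where $\mu'\in\mathbb R^{d-1}$ has equal entries and $\|\mu'\|_2=\Lambda/n^3$. Let $\gamma',w'$ be the standard margin and classifier for the data with the first coordinate deleted. With probability tending to one, the good event also holds for these data, and all $|\xi_{ij}|\le C\sqrt{\log d}$.

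Lemma 5.4 gives $\gamma'\ge\Lambda+c\Lambda/n^6$. The vector $\gamma'w'$ is a convex combination of the signed, truncated inputs, so

$$A((0,w'))\le Cd^{1/q}\sqrt{\log d}=o(\Lambda/n^6).$$

The first coordinate contributes at most $2(\Lambda/n)|\theta_1|\le2A(\theta)/n$ to any margin of $\theta$. Therefore

$$\gamma'-o(\Lambda/n^6)\le\gamma\le\gamma'-(1-2/n)A(w).$$

This gives $\gamma>0$ and $A(w)=o(\Lambda/n^6)$. By (5.1) and Lemma 5.1(d), $m(w)\ge c\Lambda/n^6\to\infty$. So overfitting is benign.

For standard training, Lemma 5.4 gives $m(w_0)\ge c\Lambda/n^2$, which is much larger than $\|\mu'\|_2$. Hence $(\Lambda/n)(w_0)_1\ge m(w_0)/2$, and so $A(w_0)\ge n\,m(w_0)/2$. Again $R_{\epsilon/\sqrt n}(w_0)\to1$. ∎

*Proof of Theorem 4.6.* We compare the flow with the gradient flow of $f$, in the spirit of variational convergence (Attouch, 1984).

Let $b=\|\mu\|_2$, $\vartheta=b\theta$ and $F(\vartheta)=\log(L(\vartheta/b)/n)$. The function $F$ is convex, and $\vartheta'\in-\partial F(\vartheta)$ in the clock $\tau$. The energy identity for convex gradient flows (Brezis, 1973) reads

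$$F(\vartheta(\tau))=-\int_0^\tau\|\vartheta'\|_2^2 . \tag{5.5}$$

It suffices to treat bounded sequences of times and sequences tending to infinity.

*Bounded times.* Fix $\tau_1$, and work on $[0,\tau_1]$ until $\|\vartheta\|_2$ first reaches $M(\tau_1)+1$. Set $\hat M=\hat\mu^\top\vartheta$, $\hat v=\bar v(\vartheta)/b$ and $\hat E=A(\vartheta)/b$. Jensen's inequality within $\mathcal C$ and $\mathcal N$, followed by (P1), gives

$$F(\vartheta)\ge Q(\hat M,\hat v)+\hat E-o(1)\ge Q(\hat M,\hat v)+\omega|\hat v|-o(1)\ge f(\hat M)-o(1). \tag{5.6}$$

The second step uses that $\hat E$ and $\hat v$ are bounded. This follows from the first step and (P1), because $F\le0$, $Q(M,v)\ge-|M|-|v|$ and $\omega>1$. By (5.5) and (5.6), $\int\|\vartheta'\|_2^2=O(1)$.

For each $M=M(\tau)$, apply (P2) to $(M,v(M))$. We obtain $u_M$ with $\|u_M-M\hat\mu\|_2=o(1)$ and $F(u_M)\le f(M)+o(1)$. Since $-\vartheta'\in\partial F(\vartheta)$ and $-M'\in\partial f(M)$, for almost every $\tau$,

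$$\begin{aligned}\frac12\frac d{d\tau}\|\vartheta-M\hat\mu\|_2^2&=\vartheta'^\top(\vartheta-u_M)+\vartheta'^\top(u_M-M\hat\mu)-M'(\hat M-M)\\&\le F(u_M)-F(\vartheta)+o(1)\|\vartheta'\|_2+f(\hat M)-f(M)\\&\le-[F(\vartheta)-f(\hat M)]+o(1)(1+\|\vartheta'\|_2).\end{aligned}$$

Integrating and using (5.6), we find that $\|\vartheta-M\hat\mu\|_2\to0$ uniformly. In particular the stopping radius is not reached. We also find that the integral of $F(\vartheta)-f(M)$ over any subinterval is $o(1)$.

Since $F(\vartheta(\tau))$ is nonincreasing, for each fixed $\delta\in(0,\tau_0]$,

$$F(\vartheta(\tau))\le\frac1\delta\int_{\tau-\delta}^\tau f(M(s))\,ds+o(1).$$

Letting $\delta\to0$ shows that every inequality in (5.6) is asymptotically tight, uniformly on $[\tau_0,\tau_1]$. By the uniqueness in Lemma 5.7, $\hat v\to v(M)$ and $\hat E\to(M-M_*)_+/\psi$. Since $A(\theta)/m(\theta)=\hat E/\hat M$, both limits in the theorem follow.

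*Training error.* Let $s_i$ be the deviation of $(\Xi\vartheta)_i/b$ from its group average. Tightness of Jensen's inequality means that the average of $e^{-s_i}-1+s_i$ tends to zero in each group. Thus $s_i=o(1)$ for all but $o(n)$ indices. By (5.3), the robust margins of these examples tend to

$$\nu_i\min\{M,M_*\}+a_*(M-M_*)_+ . \tag{5.7}$$

This is positive on $\mathcal C$. On $\mathcal N$ it changes sign at $M=(1+1/a_*)M_*$.

*Times tending to infinity.* Every element of $-\partial F$ has the form $b^{-1}(\sum_i\pi_iy_ix_i-u)$, where $\pi$ is a probability vector and $\|u\|_p\le\epsilon$. Its inner product with $w$ is at least $\gamma/b$. Hence $\|\vartheta'\|_2\ge\gamma/b$ and $\|\vartheta\|_2\ge\tau\gamma/b\to\infty$. Jensen's inequality and (5.5) give

$$\log\eta_n-\Gamma_2(\vartheta)/b\le F(\vartheta)\le-(\gamma/b)\|\vartheta\|_2 . \tag{5.8}$$

So $\Gamma_2(\vartheta/\|\vartheta\|_2)\ge\gamma-o(b)$, and Lemma 5.6 finishes the proof. ∎

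*Proof of Theorem 4.9.* The proofs of Lemma 5.6 and Theorem 4.6 use the noise distribution only through (P1) and (P2), so it is enough to establish these. Condition on the labels. By symmetry, $\Xi$ has i.i.d. entries.

Komlós, Major and Tusnády (1976) couple $k$ such variables with $k$ independent standard Gaussians so that the two sums differ by more than $C\log k+t$ with probability at most $Ce^{-ct}$. Here the constants may depend on the law. Apply this coupling independently in each column and each of the groups $\mathcal C,\mathcal N$, obtaining a standard Gaussian matrix $G$. Then permute the entries of $\Xi$, but not those of $G$, uniformly and independently within each column and group. This changes neither the law of $\Xi$ nor its group sums.

With probability tending to one, all corresponding sums differ by at most $C\log d$. Since $\epsilon\ge cd^{1/p}/\sqrt n$, the group averages of $\Xi\theta$ and $G\theta$ then differ, for all $\theta$, by at most

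$$C\frac{\log d}{n}\,d^{1/p}\|\theta\|_q=o(A(\theta)).$$

This transfers (P1) from $G$ to $\Xi$.

Now fix $(M,v)$ and choose $\theta$ as in (P2) for $G$, as a function of $G$. Condition on $G$ and on the unpermuted entries, which are bounded by $C\sqrt{\log d}$ with probability tending to one. Each $(\Xi\theta)_i$ is then a sum of $d$ independent terms, and its mean is its group average. Hoeffding's inequality and a union bound show that all $n$ deviations are $O(\log d)=o(b)$ with probability tending to one. This proves (P2) at $(M,v)$. A finite grid, refined sufficiently slowly, makes it uniform.

The statements about $R_\epsilon(w)$ follow from (4.1) and Chebyshev's inequality. ∎

## 6 Numerical Illustration

The values below are computed from the limiting formulas. We report no simulations.

| Noise rate $\eta$ | Range of $\omega$ in Theorem 4.4(b) | Largest $\psi$ | Benign window |
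|---|---|---|---|
| 0.01 | (1, 5.03) | 2.51 | (1.02, 4.92) |
| 0.05 | (1, 2.29) | 1.15 | (1.16, 1.98) |
| 0.10 | (1, 1.67) | 0.83 | empty |

For a learning curve, take $\eta=0.2$ and $\omega=1.1$. Memorization starts at $M\approx0.46$, robustness is lost at $M\approx0.86$, and the flipped labels are fitted at $M\approx2.41$.

In this example a good interpolator exists. Property (P2) with $M=1$ and $v=(0,2)$ gives a classifier with positive robust margin and vanishing adversarial risk whenever $\omega<1/(2\sqrt\eta)$, and here $1/(2\sqrt\eta)\approx1.118$. The failure is therefore caused by the implicit bias of training.

## 7 Conclusions and Future Work

We have determined when a linear classifier on a Gaussian mixture can overfit benignly against an attack that requires adversarial training. For every $p>2$, the dividing line is the noise rate $(2-\sqrt3)/4$. The same model exhibits robust overfitting, with an explicit learning curve.

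Our results are asymptotic, and they do not decide the boundary cases $\eta=\eta_c$ and $\psi=1$. Theorem 4.2(a) is proved only for Gaussian noise, and the learning curve only for gradient flow. It would be interesting to know whether neural networks, which can assign separate neurons to memorization, also have a critical noise rate.

## Appendix A. Comparison with Chen, Cao and Gu (2021)

For $p>2$, the adversarial risk bound of Chen et al. requires their lower bound on $\mu^\top\theta/\|\theta\|_2$ to exceed $\epsilon D$. Under Assumption 4.3 we have $\|\mu\|_2=o(\epsilon D)$, so no classifier meets this requirement. The benign window of Remark 4.5 thus lies outside the reach of that argument. Conversely, the proof of Theorem 4.2(a) shows that for $\eta>\eta_c$ the condition $m(w)\ge c\epsilon D$ is necessary.

We do not use their lemma that bounds the ratio of training losses by an absolute constant. By (5.7), the ratio between a typical flipped loss and a typical clean loss reaches $e^{2M_*}$. This approaches $(1-\eta)/\eta$ as $\omega\to1/\kappa$, so no absolute bound is available in our regime. The induction in the December 2021 version replaces a term of order $\epsilon nd$ by one of order $\epsilon n$. With that term restored, the argument needs $\epsilon=O(1/n)$.

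## Appendix B. Proof of Key Technical Lemmas

### B.1 Proof of Lemma 5.1

For integers $j$ and $k\ge0$, let

$$\mathcal K_k=\{\theta:\|\theta\|_2\le1,\ A(\theta)\le k\},\qquad \mathcal K_{j,k}=\{\theta\in\mathcal K_k:j\le m(\theta)\le j+1\}.$$

Apply Lemma C.1 to the matrix with rows $\xi_i^\top$. Use $t^2/2=n+|j|+k$ for each nonempty $\mathcal K_{j,k}$, and $t^2/2=n+k$ for $\mathcal K_k$. The failure probabilities sum to at most $Ce^{-n}$.

Outside this event, the image of each set $\mathcal K$ lies between the $|\cdot|_n$-balls of radii $W(\mathcal K)\pm\Delta_{j,k}$. Here $\Delta_{j,k}=3(1+(|j|+k)/n)$, with $j=0$ for $\mathcal K_k$. Changing the signs of rows preserves these balls. The inclusions therefore hold for $\Xi$ under every labeling.

For (a), use $\mathcal K_k$ with $k=\lceil A(\theta)\rceil$. For (b), also put $j=\lfloor m(\theta)\rfloor$. The outer inclusion gives $W(\mathcal K_{j,k})\ge|\Xi\theta|_n-\Delta_{j,k}$, and the inner inclusion supplies $\theta'\in\mathcal K_{j,k}$.

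For (c), let $S$ be the $|\cdot|_n$-sphere of radius $h(k)-\Delta_{0,k}>0$. It is contained in $\Xi\mathcal K_k$. The sets

$$S_\pm=S\cap\Xi\{\theta\in\mathcal K_k:\pm m(\theta)\ge0\}$$

are closed, cover $S$, and satisfy $S_-=-S_+$. Since $S$ is connected for $n\ge2$, they have a common point. A convex combination of two preimages of that point gives $\theta\in\mathcal K_k$ with $m(\theta)=0$ and $\Xi\theta\in S$. As in (b), $\Xi\mathcal K_{0,k}$ then contains the ball of radius $h(k)-3\Delta_{0,k}$.

For (d), apply Lemma C.1 with $t^2=2n$ to $\{\hat\mu\}$, to the unit ball, and to the unit ball of $\mu^\perp$. The respective values of $W$ are $0$, at most $\Lambda$, and at least $\Lambda-2$. ∎

### B.2 Proof of Lemma 5.2

Let $H(s)=\mathbb E\max\{g^\top\theta:\|\theta\|_2\le1,\|\theta\|_q\le s\}$, so that $h(t)=H(t/\epsilon)/\sqrt n$. We claim that for $c\le s=o(D)$,

$$H(s)\sim s\,(d\,\mathbb E|g_1|^p)^{1/p}\quad(p<\infty),\qquad H(s)\sim s\sqrt{2\log(d/s^2)}\quad(p=\infty). \tag{B.1}$$

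For $p<\infty$, the upper bound follows from the inequalities of Hölder and Jensen. For the lower bound, take $\theta_j=s\operatorname{sign}(g_j)|g_j|^{p-1}/\|g\|_p^{p-1}$. Then $\|\theta\|_q=s$ and $g^\top\theta=s\|g\|_p$. The law of large numbers gives $\|\theta\|_2=O_{\mathbb P}(s/D)\to0$ and $\|g\|_p^p\sim d\,\mathbb E|g_1|^p$. The maximum is nonnegative, so the lower bound passes to its expectation.

For $p=\infty$, let $t=\sqrt{2\log(d/s^2)}\to\infty$. Splitting each $|g_j|$ at level $t$ gives

$$H(s)\le ts+\big(d\,\mathbb E(|g_1|-t)_+^2\big)^{1/2}\le ts+(de^{-t^2/2})^{1/2}=(t+1)s.$$

For fixed $\delta\in(0,1)$, the number $N$ of coordinates with $|g_j|\ge(1-\delta)t$ is binomial, and $\mathbb EN/s^2\to\infty$. So $N\ge s^2$ with probability tending to one. Placing weight $s\operatorname{sign}(g_j)/N$ on these coordinates is then feasible and gives value at least $(1-\delta)ts$. This proves (B.1), and hence $h(kb)\sim kh(b)$.

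(a) We have $h(t)\le t/\omega'+o(b+t)$ uniformly in $t\ge0$. For $t\ge b$ this follows from concavity. For $t\le b$ it follows from monotonicity and the pointwise limits $h(kb)/b\to k/\omega'$. Now apply Lemma 5.1(a) to $\theta/K$.

(b) Choose integers $k$ with $k/b\to\infty$ so slowly that $h(k)\sim k/\omega'$. Then $r=h(k)-\operatorname{err}(k)\sim k/\omega'$. For $v\ne0$, apply Lemma 5.1(c) to $rv/|v|_n$, and multiply the resulting vector by $|v|_n/r=o(1)$.

Finally, let Assumption 4.3 hold and put $b=\|\mu\|_2$. Since $\|\mu\|_q\ge b$, we have $b/\epsilon\to\infty$. Since $\epsilon\ge cd^{1/p}/\sqrt n$ and $b=o(\Lambda)$, we have $b/\epsilon=o(D)$. Formula (B.1) now gives $b/h(b)\sim\epsilon/\epsilon_0$. For $p=\infty$ this uses

$$\log\frac{d\epsilon^2}{b^2}=\log\frac d{nb^2}+\log(n\epsilon^2)\sim\log\frac d{nb^2}.\qquad∎$$

### B.3 Proof of Lemma 5.3

Each flipped example satisfies $(\Xi w)_i\ge b+A(w)$. Together with Lemma 5.1(a), this gives

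$$\sqrt{\eta_n}\,(b+A(w))\le|\Xi w|_n\le(1+o(1))h(b)+o(b).$$

Thus $h(b)\ge cb$, and (5.1) gives $\gamma\le b+(1+o(1))h(b)$.

Since $b/\epsilon\ge\|w\|_q\ge1$, Lemma 5.2 gives $h(2b)\sim2h(b)$. Lemma 5.1(c), with $k=\lceil2b\rceil$ and a constant vector $v$, then shows that $\gamma\ge(2-o(1))h(b)-2b$. Comparing the two bounds on $\gamma$, we get $h(b)=O(b)$ and $\gamma=O(b)$.

Pass to a subsequence on which

$$b/h(b)\to\omega'\in(0,\infty),\qquad A(w)/b\to E\le1,\qquad |\Xi w|_n/b\to r .$$

By the first display, Lemma 5.2(a), and $\gamma\le\Gamma_2(w)$,

$$r\ge\sqrt\eta\,(1+E),\qquad E\ge\omega'r,\qquad \limsup\gamma/b\le T(r)-E. \tag{B.2}$$

In particular $r\ge2\sqrt\eta\,E\ge2\sqrt\eta\,\omega'r$, so $\omega'\le1/(2\sqrt\eta)<1/\kappa$.

Next we build a competitor to $w$. Fix $r'>r$, and let $v$ attain $T(r')$, so that $|v|=r'$. By Lemma 5.1(b), there are $t_n\to r/r'$ and $\theta'$ with

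$$\Xi\theta'=t_nb\langle v\rangle,\qquad\|\theta'\|_2\le1,\qquad|m(\theta')-b|\le1,\qquad A(\theta')\le A(w)+1.$$

Choose $u$ by Lemma 5.2(b) with $\Xi u=(1-t_n)b\langle v\rangle$. Then $\|\theta'+u\|_2\le1+o(1)$ and

$$\Gamma(\theta'+u)/b\ge T(r')-E-\omega'(r'-r)-o(1).$$

Optimality of $w$ and (B.2) give $T(r')-T(r)\le\omega'(r'-r)$. Letting $r'\downarrow r$, we obtain $T'(r)\le\omega'$, and hence $E\ge rT'(r)$.

If $r\le2\sqrt\eta$, then (5.2) and (B.2) give $E\ge r/\sqrt\eta\ge1+E$, which is impossible. Therefore $r>2\sqrt\eta$, and

$$1\ge E\ge\frac{r^2}{\sqrt{r^2-\kappa^2}}=\sqrt{r^2-\kappa^2}+\frac{\kappa^2}{\sqrt{r^2-\kappa^2}}\ge2\kappa.\qquad∎$$

### B.4 Proof of Lemma 5.4

A constant vector in Lemma 5.1(d) gives $\gamma_0\ge\Lambda-C$.

Now suppose $m_0\to\infty$. Set $c_1=\rho/6$ and $M=c_1m_0$. Note that $M\le\|\mu\|_2$ and $\Lambda M^2/\|\mu\|_2^2\le c_1^2m_0$. Consider the vectors

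$$\theta=(M/\|\mu\|_2)\hat\mu+u,\qquad u\perp\mu,\quad\|u\|_2\le1-M^2/\|\mu\|_2^2.$$

They lie in the unit ball and have $m(\theta)=M$. By Lemma 5.1(d), $\Xi\theta$ can be any vector of $|\cdot|_n$-norm at most $r=\Lambda-c_1^2m_0-C$. Eventually $r\ge\Lambda/2$.

Choose $(\Xi\theta)_i=t-\nu_iM$, where $t=\rho_nM+\sqrt{r^2-(1-\rho_n^2)M^2}$. This vector has norm $r$, and all margins equal $t$. Hence

$$\gamma_0\ge\rho_nM+r-M^2/r\ge\Lambda+(\rho_nc_1-3c_1^2)m_0-C\ge\Lambda+cm_0 .$$

By (5.1), $\gamma_0\le\rho_nm(w_0)+\Lambda+C$, which gives the bound on $m(w_0)$. ∎

### B.5 Proof of Lemma 5.5

Eventually $\gamma\ge\gamma_0-\epsilon D\ge\Lambda/3$, and $\gamma\le3\Lambda$ by (5.1). The vector $\gamma w$ is the point of least Euclidean norm in $\operatorname{conv}\{y_ix_i\}+\mathcal B^p_\epsilon(0)$. Thus

$$\gamma w=z-\Pi(z),\qquad z=a\mu+\Xi^\top\pi,$$

where $\pi$ is a probability vector, $|a|\le1$, and $\Pi$ is the Euclidean projection onto $\mathcal B^p_\epsilon(0)$. It follows that $\|\Xi^\top\pi\|_2\le\gamma+\epsilon D+\|\mu\|_2\le5\Lambda$. Lemma 5.1(d) implies $\|\Xi^\top\pi\|_2\ge(\Lambda-C)\sqrt n\,\|\pi\|_2$, so $\|\pi\|_2\le6/\sqrt n$.

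The function $\varphi(z)=\mu^\top(z-\Pi(z))$ is odd and $\|\mu\|_2$-Lipschitz. Let $G$ have rows $\xi_i^\top$. For a fixed $\zeta$ with $\|\zeta\|_2\le6/\sqrt n$, the variable $\varphi(G^\top\zeta)$ has mean zero. Gaussian concentration gives

$$\mathbb P\big(\varphi(G^\top\zeta)>t\|\mu\|_2\big)\le e^{-nt^2/72}.$$

This ball has a $d^{-1/2}$-net of size at most $(13\Lambda)^n$. Since $\|G\|_{\rm op}\le2\sqrt d$, rounding to the net changes $\varphi(G^\top\zeta)$ by at most $2\|\mu\|_2$. By a union bound, the supremum over the ball is at most $C\|\mu\|_2\sqrt{\log\Lambda}$ with probability tending to one. Taking $\zeta_i=y_i\pi_i$ yields

$$\gamma\,m(w)=\varphi(z)\le\|\mu\|_2^2+C\|\mu\|_2\sqrt{\log\Lambda}.$$

Divide by $\gamma\ge\Lambda/3$. ∎

### B.6 Proof of Lemma 5.6

Apply (P2) to $(1,v^*/\psi)$. By (5.3), this gives $\gamma\ge(a_*-o(1))b$.

Conversely, take unit vectors $\theta$ with $\Gamma_2(\theta)\ge0$. Then $A(\theta)\le b+|\bar v(\theta)|$. By (P1) and $\omega>1$, the triple $(m(\theta),\bar v(\theta),A(\theta))/b$ is bounded. Any limit point $(M,v,E)$ has $|M|\le1$ and $\omega|v|\le E$. Hence

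$$\min\{M+v_1,-M+v_2\}-E\le a_*M+\lambda^\top v-E\le a_*M+\omega|v|-E\le a_* .$$

Taking $\theta=w$ shows that $\gamma/b\to a_*$.

If $\Gamma_2(\theta)\ge\gamma-o(b)$, all three inequalities are equalities. The last two force $M=1$ and $v=Ev^*$, and the first forces $v_2-v_1=2$. Since $v_2^*-v_1^*=2\psi$, we get $E=1/\psi$. Finally, $M=1$ means that $\hat\mu^\top\theta\to1$. ∎

### B.7 Proof of Lemma 5.7

The function $Q$ is jointly convex, and $Q(M,v)\ge-|M|-|v|$ by Jensen's inequality. Since $\omega>1$, the minimum is attained, and $f$ is finite and convex. Differentiation gives

$$\partial_MQ=-a,\qquad\nabla_vQ=-\Big(\frac{1+a}2,\frac{1-a}2\Big),\qquad a=\tanh\Big(\operatorname{artanh}\rho-M+\frac{v_2-v_1}2\Big).$$

If $0\le M\le M_*$ and $v=0$, then $a\in[a_*,\rho]$. The dual norm of $\nabla_vQ$ is then at most $\omega$, so $v=0$ is optimal.

If $M>M_*$ and $v=v(M)$, then $a=a_*$. In this case $-\nabla_vQ=\lambda$, which is the gradient of $\omega|\cdot|$ at $v$. So $v$ is again optimal.

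In both cases $(-a,0)$ is a subgradient of the joint objective. Hence $-a\in\partial f(M)$.

For uniqueness, both $Q(M,\cdot)$ and $|\cdot|$ would have to be affine on a segment of minimizers. The first is affine only in the direction $(1,1)$, and the second only along rays from the origin. Along the rays spanned by $\pm(1,1)$, the objective has slope $\omega\mp1\ne0$. So no such segment exists. ∎

## Appendix C. Auxiliary Lemmas

**Lemma C.1 (Gordon's form of the Dvoretzky–Milman theorem).** Let $G$ be an $n\times d$ standard Gaussian matrix, and let $\mathcal K$ be a nonempty compact convex subset of the Euclidean unit ball. Put $W(\mathcal K)=n^{-1/2}\mathbb E\max_{\theta\in\mathcal K}g^\top\theta$. For $t>0$, with probability at least $1-2e^{-t^2/2}$,

$$\{v:|v|_n\le W(\mathcal K)-1-t/\sqrt n\}\subseteq G\mathcal K\subseteq\{v:|v|_n\le W(\mathcal K)+1+t/\sqrt n\}.$$

*Proof.* For unit $\zeta\in\mathbb R^n$ and $\theta\in\mathcal K$, let $X_{\zeta,\theta}=\zeta^\top G\theta$ and $Y_{\zeta,\theta}=g^\top\theta+g'^\top\zeta$, where $g'\sim N(0,I_n)$ is independent of $g$. Then

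$$\mathbb E(X_{\zeta,\theta}-X_{\zeta',\theta'})^2=\|\theta-\theta'\|_2^2+\theta^\top\theta'\,\|\zeta-\zeta'\|_2^2\le\mathbb E(Y_{\zeta,\theta}-Y_{\zeta',\theta'})^2,$$

with equality when $\zeta=\zeta'$. The min–max comparison of Gordon (1985) and the Sudakov–Fernique inequality give

$$\mathbb E\min_\zeta\max_\theta X\ge\sqrt n\,(W(\mathcal K)-1),\qquad\mathbb E\max_\zeta\max_\theta X\le\sqrt n\,(W(\mathcal K)+1).$$

Both random variables are $1$-Lipschitz in $G$. Gaussian concentration therefore bounds the support function of $G\mathcal K$ from both sides, which gives the inclusions. ∎

The last lemma is a version of the result of Li et al. (2020). We include a proof that covers the nonsmooth cases $p=1$ and $p=\infty$.

**Lemma C.2.** Fix data with $\gamma>0$. Gradient flow on $L$ from zero converges to $w$ in direction. So does subgradient descent from zero with steps $\alpha_t>0$ satisfying $\sum_t\alpha_t=\infty$ and $\sup_t\alpha_tL(\theta_t)<\infty$.

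*Proof.* The subgradients of $\log L$ are bounded. For the flow, a bounded clock $\tau$ would keep $\theta$ bounded and $L$ bounded below, which contradicts the definition of $\tau$. So $\tau\to\infty$. The argument for (5.8), with $-\log n$ and $\Gamma$ in place of $\log\eta_n$ and $\Gamma_2$, gives $\Gamma(\theta/\|\theta\|_2)\to\gamma$. Uniqueness of $w$ gives the claim.

For descent, write $\theta_{t+1}=\theta_t+\beta_tz_t$, where $\beta_t=\alpha_tL(\theta_t)$ and $-z_t\in\partial\log L(\theta_t)$. As above, $S_t=\sum_{s<t}\beta_s\to\infty$. We have $z_t^\top w\ge\gamma$, so $\theta_t^\top w\ge\gamma S_t$. By convexity of $\log L$,

$$z_t^\top\theta_t\le\log L(0)-\log L(\theta_t)\le\log n+\gamma\|\theta_t\|_2.$$

Hence $\|\theta_{t+1}\|_2^2\le(\|\theta_t\|_2+\gamma\beta_t)^2+B\beta_t$ for a constant $B$ independent of $t$. Induction gives $\|\theta_t\|_2\le\gamma S_t+\sqrt{BS_t}$. Therefore $w^\top\theta_t/\|\theta_t\|_2\to1$. ∎

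## References

- Attouch, H. (1984). *Variational Convergence for Functions and Operators.* Pitman.
- Bartlett, P., Long, P., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *PNAS*.
- Barzilai, D. and Shamir, O. (2026). Benign overfitting for general norms and distributions. arXiv:2609.33675.
- Brezis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland.
- Cao, Y., Gu, Q. and Belkin, M. (2021). Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures. *NeurIPS*.
- Chatterji, N. and Long, P. (2021). Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*.
- Chen, J., Cao, Y. and Gu, Q. (2021). Benign overfitting in adversarially robust linear classification. arXiv:2112.15250; *UAI* 2023.
- Donhauser, K., Țifrea, A., Aerni, M., Heckel, R. and Yang, F. (2021). Interpolation can hurt robust generalization even when there is no noise. *NeurIPS*.
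- Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.*
- Hao, Y. and Zhang, T. (2024). The surprising harmfulness of benign overfitting for adversarial robustness. arXiv:2401.12236.
- Javanmard, A. and Soltanolkotabi, M. (2020). Precise statistical analysis of classification accuracies for adversarial training. arXiv:2010.11213.
- Koehler, F., Zhou, L., Sutherland, D. and Srebro, N. (2021). Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *NeurIPS*.
- Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete*.
- Li, B. and Li, Y. (2023). On the clean generalization and robust overfitting in adversarial training from two theoretical views: representation complexity and training dynamics. arXiv:2306.01271.
- Li, Y., Fang, E., Xu, H. and Zhao, T. (2020). Implicit bias of gradient descent based adversarial training on separable data. *ICLR*.
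- Madry, A., Makelov, A., Schmidt, L., Tsipras, D. and Vladu, A. (2018). Towards deep learning models resistant to adversarial attacks. *ICLR*.
- Paleka, D. and Sanyal, A. (2022). A law of adversarial risk, interpolation, and label noise. arXiv:2207.03933.
- Peng, J. and Yang, Y. (2026). On damage of interpolation to adversarial robustness in regression. arXiv:2601.16070.
- Rice, L., Wong, E. and Kolter, J. Z. (2020). Overfitting in adversarially robust deep learning. *ICML*.
- Sabelli, F. (2026). Homogenization of $\ell_2$-adversarial training in high-dimensions: exact dynamics under stochastic gradient descent. arXiv:2607.00207.
- Sanyal, A., Dokania, P., Kanade, V. and Torr, P. (2021). How benign is benign overfitting? *ICLR*.
- Taheri, H., Pedarsani, R. and Thrampoulidis, C. (2020). Asymptotic behavior of adversarial training in binary classification. arXiv:2010.13275.
- Wang, K. and Thrampoulidis, C. (2020). Binary classification of Gaussian mixtures: abundance of support vectors, benign overfitting and regularization. arXiv:2011.09148.
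- Wang, Y., Zhang, K. and Arora, R. (2024). Benign overfitting in adversarial training of neural networks. *ICML*.
- Zhang, J., Ding, M., Fu, S., Zhang, J. and Wang, D. (2026). Benign overfitting in adversarial training for vision transformers. arXiv:2604.19724.
- Zou, D., Frei, S. and Gu, Q. (2021). Provable robustness of adversarial training for learning halfspaces with noise. *ICML*.
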